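# Shrinking the Eigenvalues of M-Estimators of Scatter: The Exact Oracle and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollila, Palomar and Pascal shrink an M-estimator of scatter towards a scaled identity matrix, using the parameter that is optimal for a one-step proxy of the estimator. We solve the problem for the M-estimator itself. We give its exact minimum mean squared error (MSE) parameter and show that the proxy parameter can have a different limit in high dimension. We then construct a shrinkage parameter from the data. For the shape matrix, its expected loss exceeds that of the best parameter in hindsight by $O(\lambda^2/n)$, where $n$ is the sample size and $\lambda$ is the ratio of the largest population eigenvalue to the mean eigenvalue. This bound holds in finite samples for Tyler's, Huber's and $t$ weights under every elliptical distribution, and its order is minimax optimal. A weaker bound covers arbitrary weights and dimensions larger than $n$. The main tool is a linear fixed-point equation that removes the bias of the spatial sign covariance matrix.

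**Index Terms:** M-estimators, shrinkage, elliptical distributions, oracle inequality, sphericity.

## I. Introduction

Let $x_1,\dots,x_n$ be a sample from a centered elliptical distribution on $\mathbb R^p$. When the tails are heavy, the sample covariance matrix (SCM) is usually replaced by an M-estimator of scatter [2], [3], which solves

$$\hat\Sigma=\frac1n\sum_{i=1}^n u(x_i^\top\hat\Sigma^{-1}x_i)\,x_ix_i^\top. \tag{1}$$

Its eigenvalues are too dispersed unless $n\gg p$. Ollila, Palomar and Pascal [1] therefore proposed

$$\hat\Sigma_\beta=\beta\hat\Sigma+(1-\beta)\frac{\operatorname{tr}\hat\Sigma}{p}I,$$

and asked for the minimizer $\beta_o$ of $\mathbb E\|\hat\Sigma_\beta-\Sigma_0\|_F^2$, where $\Sigma_0$ is the population M-functional. Since (1) is implicit, they solved a proxy problem in which $\Sigma_0$ replaces $\hat\Sigma$ on the right side of (1). Their main result [1, Theorem 2] is that the optimal parameter for the proxy is

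$$\beta_o^{\rm app}=\frac{n(\gamma-1)}{(n-1)(\gamma-1)+\psi_1(1-1/p)(2\gamma+p)}. \tag{2}$$

Here $\gamma$ is the sphericity and $\psi_1$ is a moment of the weight function, both defined below. This result gives no guarantee for $\hat\Sigma_\beta$, whether $\gamma$ and $\psi_1$ are known or estimated.

We improve it in three ways.

1. We compute $\beta_o$ exactly, by a formula that contains (2) as a special case. In an example with Huber's weight, $\beta_o^{\rm app}\to9/13$ while $\beta_o\to45/127$.
2. We give a computable parameter and a finite-sample bound on its regret, that is, its excess loss over the best $\beta$ for the observed sample. For bounded $tu(t)$ we prove a matching lower bound. This is our main result. In the example, the regret for the shape matrix is of order $p$ for (2) and of order $1/p$ for the new parameter.
3. We extend the guarantee, at a slower rate, to arbitrary data-dependent weights and to $p>n$, a case that [1] leaves open for robust weights.

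Linear shrinkage of the SCM was developed in [4], [5], and writing the optimal parameter as a ratio of two dispersions goes back to [4]. The proxy approach was used earlier in [6], and related proxies remain in use [7]. The closest guarantees for actual M-estimators that we know of concern implicitly regularized versions. Couillet and McKay [8] treat Tyler's weight. Auguin et al. [9] treat Maronna's weights for linear transforms of vectors with independent light-tailed entries. Both assume that $p/n$ converges to a positive limit and that the spectrum is bounded, and in our normalization they obtain a regret of $o(p)$ without a rate.

We also draw on several related lines of work. The second-moment structure of equivariant estimators is due to Tyler [10] (see also [11]), and our exact formula is a short consequence of it. The high-dimensional distortion of the weights behind our example was discovered in [12]. Errors of M-estimators without shrinkage are studied in [13]–[15]. The sign-based sphericity estimator used in [1] comes from [16] and is asymptotically unbiased when $\gamma=o(p)$ [17]. Earlier corrections of the sign covariance matrix invert a nonlinear map of the eigenvalues [18], [19], whereas ours is linear.

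Section II derives the exact oracle. Section III constructs the data-driven parameter and states the main result. Section IV treats special cases and extensions, and Section V concludes. All proofs are in the Appendix.

## II. Shrinkage M-Estimators and Their Exact Oracle

Throughout, $p\ge2$, $n\ge6$, and $x_i=r_i\Sigma^{1/2}v_i$ are i.i.d. Here $\Sigma\succ0$, $v_i$ is uniform on the unit sphere, and $r_i>0$ is independent of $v_i$. The law of $r_i$ is arbitrary. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Except in Section IV-B, statements about $\hat\Sigma$ assume the following.

**(A)** The weight $u>0$ is non-increasing and $\psi(t)=tu(t)$ is non-decreasing. Moreover $n>p$, and almost surely (1) has a positive definite solution that is unique, or unique up to scale.

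The M-functional is $\Sigma_0=\sigma\Sigma$, where $\mathbb E\psi(r_1^2/\sigma)=p$. As in [1], put

$$\eta_o=\frac{\operatorname{tr}\Sigma_0}{p},\qquad \gamma=\gamma(\Sigma)=\frac{p\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2},\qquad \psi_1=\frac{\mathbb E[\psi(r_1^2/\sigma)^2]}{p(p+2)}.$$

The *shape matrix* is $V=p\Sigma/\operatorname{tr}\Sigma$, and $\lambda=\|V\|\in[1,p]$.

If the solution of (1) is unique, it is affine equivariant. The law of $U=\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}$ is then invariant under orthogonal conjugation and does not depend on $\Sigma$.

**Theorem 1.** *Let $\hat\Sigma$ be any symmetric random matrix for which $U$ has an orthogonally invariant law with finite second moments. Put*

$$\mu=\mathbb EU_{11},\qquad \omega=\mathbb E[U_{11}U_{22}-U_{12}^2],\qquad \tau=\mathbb EU_{12}^2,$$

*and suppose $\tau>0$. Then the MSE of $\hat\Sigma_\beta$ is minimized over $\beta\in\mathbb R$ by*

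$$\beta_o=\frac{\mu(\gamma-1)}{\omega(\gamma-1)+\tau(1-1/p)(2\gamma+p)}. \tag{3}$$

*For the one-step proxy, $(\mu,\omega,\tau)=(1,\,1-1/n,\,\psi_1/n)$, and (3) reduces to (2).*

*Proof.* See Appendix A.

The gap between (2) and (3) need not vanish as the dimension grows.

**Proposition 1.** *Let $n=3p\to\infty$, let $u(t)=\min(1,2p/t)$, and let $x_i\sim\frac34\mathcal N(0,\Sigma)+\frac14\mathcal N(0,9\Sigma)$, with $\gamma\to2$ and $\lambda$ bounded. Then*

$$\beta_o^{\rm app}\to\tfrac9{13},\qquad \beta_o\to\tfrac{45}{127},\qquad \gamma(\hat\Sigma)-1\to\tfrac{127}{75}\ \text{ in probability}.$$

*For large $p$, the MSE at $\beta_o^{\rm app}$ exceeds the minimum MSE by more than $p\eta_o^2/2$.*

*Proof.* See Appendix B.

## III. Shrinkage Parameter Computed from the Data

The constants in (3) depend on the unknown radial law. We avoid estimating them by treating shape first and restoring the scale in Section IV-C. Let $\hat V=p\hat\Sigma/\operatorname{tr}\hat\Sigma$ and $\hat V_\beta=\beta\hat V+(1-\beta)I$. Define

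$$L(\beta)=\|\hat V_\beta-V\|_F^2,\qquad \operatorname{Reg}(\beta)=L(\beta)-\min_{\beta'\in\mathbb R}L(\beta').$$

For Tyler's weight, $L$ is exactly the loss used in [1]. The minimum is taken for each sample, so a bound on the regret compares our parameter with every other choice, deterministic or not.

Write

$$D=V-I,\quad \hat D=\hat V-I,\quad a=\alpha^2=\|D\|_F^2=p(\gamma-1),\quad R=\|\hat D\|_F.$$

Let $\xi=\langle\hat D-D,D\rangle/\alpha$, with $\xi=0$ if $\alpha=0$. For $R>0$,

$$\operatorname{Reg}(\beta)=R^2(\beta-\beta^*)^2,\qquad \beta^*=\alpha(\alpha+\xi)/R^2. \tag{4}$$

Given an estimate $\hat a=p(\hat\gamma-1)\ge0$ of $a$, we use

$$\hat\beta=\min\Big\{1,\frac{\hat a}{R^2}\Big\}=\min\Big\{1,\frac{\hat\gamma-1}{\gamma(\hat\Sigma)-1}\Big\}. \tag{5}$$

If $R=0$, every parameter has zero regret and we take the value 1.

**Lemma 1.** *For every sample with $R>0$,*

$$\sqrt{\operatorname{Reg}(\hat\beta)}\le|\xi|+\min\Big\{R,\ \frac{|\hat a-a|}{R},\ 2|\sqrt{\hat a}-\alpha|\Big\}.$$

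*Proof.* See Appendix C.

### A. Estimating the sphericity

The spatial signs $s_i=x_i/|x_i|$ do not involve the radii, but $p\,\mathbb Es_is_i^\top\ne V$ in general. The next lemma identifies this bias. For a unit vector $s$ and a symmetric matrix $A$, define

$$\mathcal P_sA=Ass^\top+ss^\top A-2(s^\top As)ss^\top,\qquad T_s(A)=pss^\top-I+\mathcal P_sA.$$

The map $\mathcal P_s$ is the orthogonal projection onto $\{sz^\top+zs^\top:z\perp s\}$, and

$$\langle\mathcal P_sA,B\rangle=2s^\top A(I-ss^\top)Bs. \tag{6}$$

Now let $s$ have the law of $s_1$, and put $\mathcal P=\mathbb E\mathcal P_s$.

**Lemma 2.** *For every $V$ the following hold.*

1. *$\mathbb ET_s(D)=D$.*
2. *In any orthonormal eigenbasis of $V$, the map $\mathcal P$ preserves the diagonal matrices. Its norm on them is at most $2/\sqrt{3\pi}<2/3$.*
3. *$\|ps^\top As-\operatorname{tr}(VA)\|_{L^k}\le Ck\lambda\|A\|_F$ for all symmetric $A$ and all $k\ge1$.*

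*Proof.* See Appendix D.

We solve the equation in part 1 by iteration on fresh blocks of growing size. Put

$$\ell=\big\lfloor\log_{3/2}\sqrt{n/6}\big\rfloor,\qquad n_j=\lfloor(n/6)(2/3)^j\rfloor\quad(0\le j\le\ell).$$

Since $\sum_jn_j\le n/2$, there are pairwise disjoint index sets $B_j,B_j'$ of sizes $n_j$. Starting from $X_{\ell+1}=0$, compute

$$X_j=\frac1{n_j}\sum_{i\in B_j}T_{s_i}(X_{j+1}),\qquad j=\ell,\dots,0.$$

Compute $X_0'$ in the same way from the sets $B_j'$, and set

$$\hat a=\max\{0,\langle X_0,X_0'\rangle\}. \tag{7}$$

The cost is $O(np^2)$ operations.

**Theorem 2.** *For all $n\ge6$, all $p\ge2$, and every elliptical law,*

$$\mathbb E(\hat a-a)^2\le C\,\frac{\lambda^2}{n}\Big(a+\frac{p^2}{n}\Big).$$

*Proof.* See Appendix E.

By Jensen's inequality, the bound also holds if (7) is averaged over several choices of blocks.

### B. The minimax regret

From now on, $\hat\beta$ is given by (5) and (7). Let $p^2\varepsilon^2$ be the MSE of the unshrunk estimator $\hat V$ when $\Sigma=I$ and the radial law is unchanged. Always $\varepsilon\le1$. For robust weights we use the following condition.

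**(B)** $\sup_t\psi(t)\le\min\{Kp,(1-\kappa)n\}$ for some $K\ge1$ and $\kappa>0$.

**Theorem 3.** *Assume (A).*

1. *For every $\Sigma$ and every radial law,*
$$\mathbb E\operatorname{Reg}(\hat\beta)\le C\lambda^2(\varepsilon^2+1/n).$$
2. *If (B) holds, then for every $\Sigma$ and every radial law,*
$$\mathbb E\operatorname{Reg}(\hat\beta)\le C_{K,\kappa}\,\lambda^2/n.$$
3. *If (B) holds, $n\ge n_0(K,\kappa)$ and $2\le\Lambda\le p$, then every real-valued statistic $\check\beta$ satisfies, for Gaussian data,*
$$\sup_{\Sigma:\,\lambda\le\Lambda}\mathbb E\operatorname{Reg}(\check\beta)\ge c_{K,\kappa}\,\Lambda^2/n.$$

*Proof.* See Appendices F and G.

Under (B), the minimax regret over $\{\lambda\le\Lambda\}$ thus has order $\Lambda^2/n$, and $\hat\beta$ attains it without knowing $\Lambda$. Neither a moment condition nor a lower bound on the eigenvalues is needed.

In Proposition 1, (B) holds with $K=2$ and $\kappa=1/3$, so $\mathbb E\operatorname{Reg}(\hat\beta)=O(1/p)$. There $\xi=O_P(1)$ by Lemma 3 below, so (4) gives $\beta^*\to75/127$ in probability. Hence $\operatorname{Reg}(\beta_o^{\rm app})/p$ converges in probability to a positive constant.

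When $\lambda$ is comparable to $p$, as in a factor model with a dominant factor, $\lambda^2/n$ is as large as the natural scale $p^2/n$ of the MSE. By part 3 this is unavoidable against the oracle in hindsight. The best *deterministic* parameter can still be matched if the amount of shrinkage is capped.

**Theorem 4.** *Assume (A) and (B), and put $\tilde\beta=\max\{\hat\beta,\,1-p^2n^{-3/4}/R^2\}$. Then $\tilde\beta$ also satisfies part 2 of Theorem 3. In addition, for every $\Sigma$ and every radial law,*

$$\mathbb EL(\tilde\beta)\le\min_\beta\mathbb EL(\beta)+C_{K,\kappa}\big(p^{-2}+n^{-1/6}\big)\frac{p^2}{n}.$$

*Proof.* See Appendix H.

## IV. Special Cases and Extensions

### A. The standard weight functions

The four weights considered in [1] all satisfy the monotonicity conditions in (A).

| Weight | $u(t)$ | $\sup\psi$ |
|---|---|---|
| Tyler | $p/t$ | $p$ |
| Multivariate $t_\nu$ | $(p+\nu)/(\nu+t)$ | $p+\nu$ |
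| Huber | $b^{-1}\min(1,c^2/t)$ | $c^2/b$ |
| Gaussian | $1$ | $\infty$ |

The same rule (5) serves all of them. Part 1 of Theorem 3 applies to each, including the SCM when no moments exist. For Tyler's weight, (B) only requires $p\le(1-\kappa)n$.

### B. Arbitrary weights and the case $p\ge n$

**Theorem 5.** *Let $n\ge6$ and $p\ge2$ be arbitrary. Let $\hat\Sigma=\sum_ic_ix_ix_i^\top$, where the $c_i\ge0$ are any measurable functions of the whole sample, not all zero. Then*

$$\mathbb E\operatorname{Reg}(\hat\beta)\le C\lambda^2\log^2n.$$

*Proof.* See Appendix I.

The bound is $o(p^2/n)$ whenever $\lambda\sqrt n\log n=o(p)$. It covers redescending weights and $t$ weights with estimated degrees of freedom. It also covers the weighted part of a regularized M-estimator $\sum_ic_ix_ix_i^\top+c_0I$. The shape of that estimator lies on the line $\{\hat V_\beta\}$, so it is among the competitors in the regret.

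### C. Restoring the scale

Let $\hat\eta=\operatorname{tr}\hat\Sigma/p$, and let $\tilde\eta$ solve the scalar equation $n^{-1}\sum_i\psi(|x_i|^2/\tilde\eta)=p$.

**Corollary 1.** *Assume (A), let $n\asymp p\to\infty$, and let $\lambda$ be bounded. Suppose that the scale is identifiable in the sense that, for a fixed $c>0$,*

$$|\mathbb E\psi(e^tr_1^2/\sigma)-p|>c|t|\operatorname{sd}\big(\psi(e^tr_1^2/\sigma)\big),\qquad 0<|t|\le1. \tag{8}$$

*Then $\tilde\eta$ exists with probability tending to one, and*

$$\|\tilde\eta\hat V_{\hat\beta}-\Sigma_0\|_F^2=\min_\beta\|\hat\Sigma_\beta-\Sigma_0\|_F^2-p(\hat\eta-\eta_o)^2+O_P(\eta_o^2\log^2n).$$

*Proof.* See Appendix J.

So a computable estimator matches the oracle for the original loss of [1], up to a logarithmic term. It beats that oracle when $\hat\eta$ is inconsistent. In Proposition 1, the uncontaminated component ensures (8), and $\hat\eta/\eta_o\to5/3$. The gain over the oracle is then asymptotic to $4p\eta_o^2/9$.

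## V. Conclusions and Perspectives

The one-step proxy is not needed to tune a shrinkage M-estimator. The ratio (5) attains the minimax order of regret for the shape matrix with the standard robust weights. Our results concern real data with known center, and the constants have not been optimized. We do not claim that the rates in Theorems 4 and 5 or in Corollary 1 are sharp. Sharpening them and treating complex data remain open.

## Appendix

We use the Hanson–Wright, Hoeffding and bounded differences inequalities, and standard bounds for Wishart matrices [21].

### A. Proof of Theorem 1

Orthogonal invariance gives, as in [10], $\mathbb EU=\mu I$ and

$$\mathbb EU_{ij}U_{kl}=(\omega+\tau)\delta_{ij}\delta_{kl}+\tau(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}). \tag{9}$$

Therefore

$$\mathbb E\operatorname{tr}(\hat\Sigma^2)=(\omega+2\tau)\operatorname{tr}(\Sigma_0^2)+\tau(\operatorname{tr}\Sigma_0)^2,$$
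$$\mathbb E(\operatorname{tr}\hat\Sigma)^2=2\tau\operatorname{tr}(\Sigma_0^2)+(\omega+\tau)(\operatorname{tr}\Sigma_0)^2.$$

Let $A^\circ$ denote the traceless part of $A$. Up to a term free of $\beta$, the MSE equals

$$\beta^2\,\mathbb E\|\hat\Sigma^\circ\|_F^2-2\beta\mu p\eta_o^2(\gamma-1).$$

By the two moment formulas, $\mathbb E\|\hat\Sigma^\circ\|_F^2$ is $p\eta_o^2$ times the denominator of (3). Minimizing gives (3).

For the proxy, $U=n^{-1}\sum_i\psi(r_i^2/\sigma)v_iv_i^\top$. Thus $\mu=1$ and $\tau=\psi_1/n$. In the double sum for $U_{11}U_{22}-U_{12}^2$, terms with equal indices cancel, and every other term has mean $n^{-2}$. Hence $\omega=1-1/n$. ∎

### B. Proof of Proposition 1

First take $\Sigma=I$. Write $x_i=\sqrt{t_i}\,g_i$, with $t_i\in\{1,9\}$ and $g_i$ standard normal. The limiting equation for $\sigma$ is $\frac34\min(1/\sigma,2)+\frac14\min(9/\sigma,2)=1$. Thus $\sigma\to3/2$, $\psi_1\to4/3$, and $\beta_o^{\rm app}\to9/13$.

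The solution of (1) exists and is unique by [2]. Indeed, $\psi$ is strictly increasing below its supremum $2p$, and every hyperplane has empirical mass at most $1/3<1-p/\sup\psi$.

Fix $\theta\in[6,8]$. Let $\theta_i=1$ if $t_i=1$ and $\theta_i=\theta$ otherwise, and put $S_\theta=n^{-1}\sum_i\theta_ig_ig_i^\top$. With probability tending to one, all leave-one-out versions of $S_\theta$ have uniformly bounded inverses. The Sherman–Morrison formula and the Hanson–Wright inequality then give, uniformly in $i$,

$$\frac{\theta_i}{n}g_i^\top S_\theta^{-1}g_i=\frac{\theta_ie_n}{1+\theta_ie_n}+o_P(1),\qquad e_n=\frac1n\operatorname{tr}S_\theta^{-1}.$$

The left sides sum to $p$. Hence $e_n$ converges in probability to the root $e$ of

$$\frac34\,\frac{e}{1+e}+\frac14\,h(\theta)=\frac13,\qquad h(\theta)=\frac{\theta e}{1+\theta e}.$$

The root decreases strictly in $\theta$, so $h$ increases strictly. At $\theta=7$ we have $e=2/7$ and $h=2/3$.

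Consider the continuous, coordinatewise non-decreasing map

$$\Phi_i(w)=u\Big(x_i^\top\Big(\frac1n\sum_jw_jx_jx_j^\top\Big)^{-1}x_i\Big),$$

and put $w_i^\theta=\theta_i/t_i$. With probability tending to one, $\Phi_i(w^\theta)=1=w_i^\theta$ for all $i$ with $t_i=1$. Uniformly over the other indices,

$$\Phi_i(w^\theta)=\min\{1,\,2w_i^\theta/(3h(\theta))\}+o_P(1).$$

For fixed $\delta\in(0,1)$, we therefore have $\Phi(w^{7-\delta})\ge w^{7-\delta}$ and $\Phi(w^{7+\delta})\le w^{7+\delta}$ with probability tending to one. Monotone iteration produces a fixed point between these vectors. By uniqueness, $S_{7-\delta}\preceq\hat\Sigma\preceq S_{7+\delta}$. For general $\Sigma$, the same bounds hold after conjugation by $\Sigma^{1/2}$.

Normalize $\operatorname{tr}\Sigma=p$. At $\theta=7$, the first two moments of $\theta_i$ are $5/2$ and $13$. Both $\operatorname{tr}A$ and $\operatorname{tr}(A^2)$ are monotone on positive semidefinite matrices. The usual first two moments of a weighted Wishart matrix, followed by $\delta\downarrow0$, give

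$$p^{-1}\operatorname{tr}\hat\Sigma=\tfrac52+o_P(1),\qquad p^{-1}\operatorname{tr}(\hat\Sigma^2)=\tfrac{25}4\gamma+\tfrac{13}3+o_P(1).$$

This proves the limit for $\gamma(\hat\Sigma)$.

At $\Sigma=I$, the bound $\hat\Sigma\preceq9n^{-1}\sum_i g_ig_i^\top$ gives uniform integrability. The formulas of Appendix A then yield $\mu\to5/3$, $\omega\to25/9$ and $p\tau\to52/27$. Hence $\beta_o\to45/127$. The excess MSE divided by $p\eta_o^2$ tends to $\frac{127}{27}(\frac9{13}-\frac{45}{127})^2>\frac12$. ∎

### C. Proof of Lemma 1

Let $\bar\beta=\min(1,a/R^2)$. We claim that $R|\bar\beta-\beta^*|\le|\xi|$. If $\alpha\le R$, the left side equals $\alpha|\xi|/R$, and the claim holds.

If $\alpha>R$, put $y=\alpha+\xi=\langle\hat D,D\rangle/\alpha\in[-R,R]$. Then $|\xi|=\alpha-y$ and $R(\bar\beta-\beta^*)=R-\alpha y/R$. The claim follows from

$$(\alpha-y)\pm(R-\alpha y/R)=(\alpha\pm R)(1\mp y/R)\ge0.$$

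Finally, $R|\hat\beta-\bar\beta|=|\min(R,\sqrt{\hat a})^2-\min(R,\alpha)^2|/R$. This is at most each of the three terms in the stated minimum. Now use (4). ∎

### D. Proof of Lemma 2

Write $s=y/|y|$, where $y=V^{1/2}g$ and $g$ is standard normal.

*Part 1.* For symmetric $A$, the Lipschitz vector field $f(y)=Ay-(s^\top As)y$ is orthogonal to $y$. Its Jacobian is $J=A-(s^\top As)I-2ss^\top A(I-ss^\top)$. Stein's Gaussian integration by parts and (6) give

$$0=\mathbb E\,y^\top f(y)=\mathbb E\operatorname{tr}(VJ)=\mathbb E\langle V-pss^\top-\mathcal P_sV,\,A\rangle.$$

Since $A$ is arbitrary and $\mathcal P_sI=0$, the claim follows.

*Part 2.* Take $V$ diagonal, and in this paragraph let $s_j$ denote the coordinates of $s$. Their law is invariant under sign changes, so $\mathcal P$ preserves diagonal matrices. For $A=\operatorname{diag}(a_j)$, (6) gives

$$\langle\mathcal P_sA,A\rangle=\sum_{j\ne k}s_j^2s_k^2(a_j-a_k)^2\le4\sum_ja_j^2s_j^2(1-s_j^2).$$

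Here $s_j^2(1-s_j^2)=\phi(\log g_j^2+z)$, where $\phi(t)=e^t/(1+e^t)^2$ and $z$ is independent of $g_j$. The density of $\log g_j^2$ is $f_0(t)=(2\pi)^{-1/2}\exp(t/2-e^t/2)$. Since $\int\phi^2=1/6$ and $\int f_0^2=1/(2\pi)$, the Cauchy–Schwarz inequality gives $\mathbb Es_j^2(1-s_j^2)\le(12\pi)^{-1/2}$. The claim follows because $\mathcal P$ is positive semidefinite.

*Part 3.* Let $\|A\|_F=1$ and $Q=|y|^2$. Then

$$ps^\top As-\operatorname{tr}(VA)=\frac{p\,(y^\top Ay-\operatorname{tr}(VA))-(Q-p)\operatorname{tr}(VA)}{Q}.$$

We have $\|V^{1/2}AV^{1/2}\|_F\le\lambda$ and $|\operatorname{tr}(VA)|\le\|V\|_F\le\sqrt{\lambda p}$. Also $\|g^\top Bg-\operatorname{tr}B\|_{L^k}\le Ck\|B\|_F$ for symmetric $B$. So the event $Q\ge p/2$ contributes at most $Ck\lambda$ to the $L^k$ norm.

The complementary event has probability at most $2e^{-cp/\lambda}$, and the variable is bounded by $2p$. It contributes at most $4pe^{-cp/(k\lambda)}\le Ck\lambda$. ∎

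### E. Proof of Theorem 2

Let $\rho=2/3$. The block sizes satisfy

$$n_j\ge n\rho^j/12,\qquad \sum_j n_j^{-1}\le Cn^{-1/2},\qquad \rho^\ell\le Cn^{-1/2}.$$

Applying part 3 of Lemma 2 to $A^2$, and then using (6), gives

$$\big\||As|^2\big\|_{L^2}\le C\frac\lambda p\|A\|_F^2,\qquad \|\mathcal P\|\le\min\Big\{1,\frac{C\lambda}p\Big\}. \tag{10}$$

*The increments.* Put $M_j=X_j-D-\mathcal P(X_{j+1}-D)$. By part 1 of Lemma 2, conditionally on the blocks already used, $M_j$ is a mean of $n_j$ centered i.i.d. terms.

Let $e_j=\mathbb E\|X_j-D\|_F^2$. We have $\|pss^\top+\mathcal P_sB\|_F^2\le p^2+\|B\|_F^2$ and $e_{\ell+1}=a\le p^2$. Therefore

$$e_j\le e_{j+1}+(3p^2+2e_{j+1})/n_j.$$

Since $\sum_j n_j^{-1}\le C$, it follows that $\mathbb E\|X_j\|_F^2\le Cp^2$ for all $j$.

Let $\Gamma_j$ be the covariance operator of $M_j$. Then $\operatorname{tr}\Gamma_j\le Cp^2/n_j$. For $s$ independent of $X_{j+1}$, Lemma 2, (6) and (10) give

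$$\langle\Gamma_jA,A\rangle\le\frac2{n_j}\Big(\operatorname{Var}(ps^\top As)+4\,\mathbb E|As|^2|X_{j+1}s|^2\Big)\le\frac{C\lambda^2}{n_j}\|A\|_F^2.$$

Hence the Hilbert–Schmidt norm satisfies $\|\Gamma_j\|_{HS}\le(\|\Gamma_j\|\operatorname{tr}\Gamma_j)^{1/2}\le C\lambda p/n_j$.

*The error of $\hat a$.* Unrolling the recursion gives $X_0=\bar D+\sum_j\mathcal P^jM_j$, where $\bar D=D-\mathcal P^{\ell+1}D$. The $M_j$ are uncorrelated, so $X_0$ has covariance $\Gamma=\sum_j\mathcal P^j\Gamma_j\mathcal P^j$. The matrix $X_0'$ is an independent copy, and taking the positive part reduces the error. Thus

$$\mathbb E(\hat a-a)^2\le(a-\|\bar D\|_F^2)^2+2\langle\Gamma\bar D,\bar D\rangle+\|\Gamma\|_{HS}^2.$$

Both $D$ and $\bar D$ are diagonal in an eigenbasis of $V$. By part 2 of Lemma 2, $0\le a-\|\bar D\|_F^2\le2a\|\mathcal P\|\rho^\ell$. By (10) and $a\le p^2$, the first term is at most $C\lambda^2a/n$. The second is at most $C\lambda^2a\sum_j\rho^{2j}/n_j\le C\lambda^2a/n$.

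For the third term, $\|\Gamma\|_{HS}\le C\lambda p\sum_j\|\mathcal P\|^{2j}/n_j$. If $\|\mathcal P\|\le\rho$, this is at most $C\lambda p/n$, as required.

If $\|\mathcal P\|>\rho$, it is at most $C\lambda p/\sqrt n$, so it suffices to show $a\ge cp^2$. In this case (10) gives $\lambda\ge cp$. As $\alpha\ge\lambda-1$, the claim holds for all $p$ above an absolute constant. For each of the finitely many remaining $p$, the operator $\mathcal P$ is continuous in $V$. At $V=I$ its norm is below $\rho$, because part 2 of Lemma 2 then applies in every basis. So $\|\mathcal P\|>\rho$ forces $a\ge c$. ∎

### F. Three lemmas on the M-estimator

Write $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=mW$, where $W=I+\Delta$ and $\operatorname{tr}\Delta=0$. By (A), the law of $\Delta$ is orthogonally invariant and free of $\Sigma$. Also $\|\Delta\|_F\le p$ and $\mathbb E\|\Delta\|_F^2=p^2\varepsilon^2$. Since $\hat V$ is proportional to $V^{1/2}WV^{1/2}$,

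$$\hat V-V=V^{1/2}\Delta V^{1/2}-p^{-1}\langle\Delta,D\rangle\hat V. \tag{11}$$

**Lemma 3.** *We have $\mathbb E\Delta=0$, $\mathbb E\langle\Delta,A\rangle^2\le2\varepsilon^2\|A\|_F^2$ for symmetric $A$, and $\mathbb E\xi^2\le8\lambda^2\varepsilon^2$.*

*Proof.* Invariance gives $\mathbb E\Delta=0$. By the form (9), the covariance of $\Delta$ is a multiple of the identity on the traceless symmetric matrices. That space has dimension $(p-1)(p+2)/2\ge p^2/2$, which gives the second claim. Finally, $|\langle\hat V,D\rangle|\le p\|D\|\le p\lambda$. So (11) gives $\alpha|\xi|\le|\langle\Delta,VD\rangle|+\lambda|\langle\Delta,D\rangle|$, and the third claim follows. ∎

The next two lemmas share some notation. Put

$$q_i=v_i^\top W^{-1}v_i,\qquad h_i=\psi(r_i^2q_i/m)/n,\qquad w_i=h_i/q_i.$$

Equation (1) says that $W=\sum_iw_iv_iv_i^\top$. Consequently $\sum_iw_i=\sum_ih_i=p$.

By (A), $\psi(qt)/\psi(t)$ lies between $1$ and $q$, so $\psi$ is continuous. Hence there is $q_0\in[\min_iq_i,\max_iq_i]$ such that the numbers $h_i^0=\psi(r_i^2q_0/m)/n$ sum to $p$. By monotonicity, only one vector of the form $(\psi(tr_i^2)/n)_i$ has sum $p$. Thus *$h^0$ is a function of the radii alone*, and $|h^0|^2\ge p^2/n$.

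Let $Y_i=v_iv_i^\top-I/p$. Then $\Delta=\sum_iw_iY_i$. Put $Z=\sum_ih_i^0Y_i$, and let $H$ be the Gram matrix with entries $H_{ij}=\langle Y_i,Y_j\rangle=(v_i^\top v_j)^2-1/p$.

We use the following result of Bandeira, Maillard, Mendelson and Paquette [20, Lemma 2.1 and eq. (20)]. For $n$ independent uniform unit vectors in $\mathbb R^p$ and every $k\ge1$, with probability at least $1-C_kn^{-k}$,

$$\|H-I_n\|\le C_k\big(\sqrt n/p+n/p^2\big). \tag{12}$$

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, with $\delta=c_0p/\sqrt n$, the condition $\alpha\le\delta$ implies $\mathbb P(R\le\delta)\le C/p^2$.*

*Proof.* We may assume that $p$ is large. We choose a small absolute constant $c_1$ first, and then take $c_0$ sufficiently small.

Let $F$ be the span of the eigenvectors of $V$ with eigenvalues in $[1/2,3/2]$. Its dimension satisfies $d\ge p-4\alpha^2\ge p/2$. With a subscript denoting compression to $F$, put $B=V_F^{-1/2}\hat V_FV_F^{-1/2}$. If $R\le\delta$, then

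$$\|B^\circ\|_F\le\|B-I\|_F\le4\delta,\qquad \operatorname{tr}B\ge d-4\delta\sqrt d\ge d/2. \tag{13}$$

*Case $n\le c_1p^2$.* We have $B=\sum_ib_i\tilde v_i\tilde v_i^\top$ for some $b_i\ge0$. The normalized projections $\tilde v_i$ of the $v_i$ are independent and uniform on the sphere of $F$. By (12) in dimension $d$, outside an event of probability $Cn^{-2}$,

$$\|B^\circ\|_F^2\ge|b|^2/2\ge(\operatorname{tr}B)^2/(2n).$$

Together with (13), this gives $16c_0^2\ge1/32$, which is false for small $c_0$.

*Case $n>c_1p^2$.* Now $\delta\le c_0/\sqrt{c_1}$ is small, so $F=\mathbb R^p$. Since $\Delta=pB^\circ/\operatorname{tr}B$, (13) gives $\|\Delta\|_F\le8\delta$. Hence $q_i=1+O(\delta)$ for $0\le i\le n$, and $|w_i-h_i^0|\le C\delta h_i^0$. On the event (12) with $k=2$, we have $\|H\|\le Cn/p^2$. Therefore

$$\|\Delta-Z\|_F\le\|H\|^{1/2}|w-h^0|\le Cc_0|h^0|\le|h^0|/4.$$

Given the radii, $\|Z\|_F^2$ has mean $(1-1/p)|h^0|^2$. Its variance is at most $4|h^0|^4/p^2$, since the $H_{ij}$ with $i<j$ are centered and uncorrelated, with variance at most $2/p^2$. By Chebyshev's inequality, $\|Z\|_F\ge|h^0|/2$ outside an event of probability $C/p^2$.

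Outside these exceptional events, $R\le\delta$ would imply $8\delta\ge|h^0|/4\ge p/(4\sqrt n)$. This is false for small $c_0$. ∎

**Lemma 5.** *Under (B), for every $k\ge2$, both $\|\Delta\|_F$ and $\|\hat V-V\|_F$ have $L^k$ norm at most $C_{k,K,\kappa}\,p/\sqrt n$.*

*Proof.* Constants may depend on $k,K,\kappa$. All $h_i$ and $h_i^0$ are at most $\bar h=\min(Kp/n,1-\kappa)$, so $|h|^2$ and $|h^0|^2$ are at most $Kp^2/n$. By the bounded differences inequality, applied given the radii, $\|Z\|_F$ has $L^k$ norm at most $Cp/\sqrt n$. Since $\|\Delta\|_F\le p$, we may discard events of probability $Cn^{-k}$.

*Two deterministic inequalities.* Put $z_i=v_i^\top\Delta v_i=\langle Y_i,\Delta\rangle$ and $f_i=(I-v_iv_i^\top)\Delta v_i$. Then $|z|^2\le\|H\|\|\Delta\|_F^2$. Taking $y=v_i-f_i/\|W\|$ in the identity $1/q_i=\min\{y^\top Wy:y^\top v_i=1\}$ gives

$$1/q_i\le1+z_i-|f_i|^2/\|W\|. \tag{14}$$

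In particular, $p+\|\Delta\|_F^2=\sum_iw_i(1+z_i)\le\sum_ih_i(1+z_i)^2$. Expanding the square yields

$$(1-\bar h\|H\|)\,\|\Delta\|_F\le2\|H\|^{1/2}\sqrt K\,p/\sqrt n. \tag{15}$$

Next, monotonicity of $\psi$ gives $(h_i-h_i^0)(1/q_i-1/q_0)\le0$. Summing shows that $p\le\sum_ih_i^0/q_i$. Define the quadratic form $G(A)=\sum_ih_i^0|(I-v_iv_i^\top)Av_i|^2$. By (14),

$$G(\Delta)\le\|W\|\langle Z,\Delta\rangle\le(1+\|\Delta\|_F)\|Z\|_F\|\Delta\|_F. \tag{16}$$

*Large $p$.* On the event (12),

$$\bar h\|H\|\le1-\kappa+C(n^{-1/2}+p^{-1})\le1-\kappa/2$$

once $p\ge p_0(k,K,\kappa)$. If $n\le p^2$, then (15) gives the required bound on $\|\Delta\|_F$.

If $n>p^2$, then $\|H\|\le Cn/p^2$. So (15) gives $\|\Delta\|_F\le C$, and $\bar h\|H\|\le C/p\le1/4$. Hence

$$G(\Delta)=\langle I+Z,\Delta^2\rangle-\sum_ih_i^0z_i^2\ge(3/4-\|Z\|_F)\|\Delta\|_F^2.$$

If $\|Z\|_F\le1/2$, then (16) gives $\|\Delta\|_F\le C\|Z\|_F$. Otherwise the same inequality follows from $\|\Delta\|_F\le C$.

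*Bounded $p$.* For fixed traceless $A$, the mean of $G(A)$ given the radii is $\frac p{p+2}\|A\|_F^2\ge\frac12\|A\|_F^2$. Apply Hoeffding's inequality to the boundedly many coefficients of $G$. Outside an event of probability $Ce^{-cn}$, we get $G(A)\ge\|A\|_F^2/4$ for all traceless $A$. Then (16) gives $\|\Delta\|_F\le4(1+p)\|Z\|_F$. This completes the bound for $\Delta$.

*The bound for $\hat V-V$.* Work in an eigenbasis of $V$. By (11), $\|\hat V\|_F\le p$ and Minkowski's inequality, $\|\hat V-V\|_F$ has $L^k$ norm at most $2p\max_{j,l}\|\Delta_{jl}\|_{L^k}$. By invariance, $\Delta_{jj}$ has the law of $v^\top\Delta v$ for an independent uniform unit vector $v$. Each off-diagonal entry is half the difference of two variables with this law. Part 3 of Lemma 2 with $V=I$, applied given $\Delta$, yields $\|\Delta_{jl}\|_{L^k}\le C/\sqrt n$. ∎

### G. Proof of Theorem 3

*Parts 1 and 2.* By Lemmas 1 and 3, it suffices for part 1 to show that the minimum in Lemma 1 has mean square at most $C\lambda^2/n$. Take $\delta$ from Lemma 4.

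If $\alpha>\delta$, use $|\sqrt{\hat a}-\alpha|\le|\hat a-a|/\alpha$ and Theorem 2. If $\alpha\le\delta$, Theorem 2 and Lemma 4 bound the mean square by

$$\delta^{-2}\,\mathbb E(\hat a-a)^2+\delta^2\,\mathbb P(R\le\delta)\le C\lambda^2/n.$$

This proves part 1. Lemma 5 gives $\varepsilon^2\le C_{K,\kappa}/n$, which proves part 2.

*Part 3.* We use Le Cam's two-point method. Let $k=\lfloor p/\Lambda\rfloor$, so that $1\le k\le p/2$ and $1/2<k\Lambda/p\le1$. For an orthogonal projection $\Pi$ of rank $k$, put

$$\Sigma(t)=\frac{t(p-k)}{k(1-t)}\Pi+(I-\Pi).$$

Its shape matrix has eigenvalues $pt/k$ and $p(1-t)/(p-k)$, and

$$D(t)=p\Big(t-\frac kp\Big)\Big(\frac\Pi k-\frac{I-\Pi}{p-k}\Big).$$

Take $t_0=3k\Lambda/(4p)$ and $t_1=t_0+c_2/\sqrt{nk}$, with $c_2\le1/8$. Both lie in $[3/8,7/8]$, and both shapes have $\lambda\le\Lambda$. The Kullback–Leibler divergence between the two Gaussian samples is at most $Cnk(t_1-t_0)^2=Cc_2^2$. For small $c_2$, their laws $\mathbb P_0,\mathbb P_1$ are therefore within $1/4$ in total variation.

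Let $\alpha$ and $\xi$ refer to $t_0$. Since $t_0-k/p\ge1/8$,

$$\alpha^2\ge\Lambda p/64,\qquad \|D(t_1)-D(t_0)\|_F\ge c_2\Lambda/\sqrt n.$$

Now let constants depend on $K,\kappa$. Lemmas 3 and 5 give $\mathbb E_0\xi^2\le C\alpha^2/n$ and $\mathbb E_0R^2\le2\alpha^2+Cp\le C\alpha^2$. So for $n\ge n_0$ and a large $C'$, the event $\mathcal A=\{|\xi|\le\alpha/2,\ R\le C'\alpha\}$ has $\mathbb P_0(\mathcal A)\ge3/4$. On this event, $R\ge\alpha+\xi>0$.

Under hypothesis $j$, the regret is $(\check\beta R-\langle\hat D,D(t_j)\rangle/R)^2$. The matrices $D(t_0)$ and $D(t_1)$ are parallel. On $\mathcal A$, the two regrets therefore sum to at least

$$\frac12\|D(t_1)-D(t_0)\|_F^2\Big(\frac{\alpha+\xi}R\Big)^2\ge\frac{c\Lambda^2}n.$$

Integrate against $\min(d\mathbb P_0,d\mathbb P_1)$, which gives $\mathcal A$ mass at least $1/2$. ∎

### H. Proof of Theorem 4

Constants may depend on $K,\kappa$. Put $N=\|\hat V-V\|_F^2$ and $\bar N=p^2n^{-3/4}$. Then $R^2=N+a+2\alpha\xi$ and $R^2(1-\beta^*)=N+\alpha\xi$.

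By Lemma 5 with $k=24$, $\mathbb P(N>\bar N)\le Cn^{-3}$. Since $L(\tilde\beta)\le4p^2$, this event contributes at most $C/n$ to the expected regret.

Suppose $N\le\bar N$. The regret of $\tilde\beta$ can exceed that of $\hat\beta$ only if $\tilde\beta=1-\bar N/R^2>\max(\hat\beta,\beta^*)$. In that case $R^2>\bar N$, so $\alpha\le R+\sqrt N\le2R$, and

$$0<R(\tilde\beta-\beta^*)=(N-\bar N+\alpha\xi)/R\le2|\xi|.$$

With Lemmas 3 and 5, this proves $\mathbb E\operatorname{Reg}(\tilde\beta)\le C\lambda^2/n$.

This bound implies the second claim if $n$ is bounded or $\lambda\le\max(2,pn^{-1/12})$. In the remaining case, $\alpha\ge\lambda-1\ge pn^{-1/12}/2$. Put $\zeta=(1-\tilde\beta)R\le\min(R,\bar N/R)\le\sqrt{\bar N}$. Then

$$\alpha\zeta\le(R+\sqrt N)\zeta\le\bar N+\sqrt{\bar NN},$$

so $\|\zeta\|_{L^2}\le Cpn^{-2/3}$. Since $L(\tilde\beta)^{1/2}\le\sqrt N+\zeta$,

$$\mathbb EL(\tilde\beta)\le\mathbb EN+Cp^2n^{-7/6}.$$

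On the other hand, (11) gives $\alpha\xi=\langle\Delta,VD\rangle-p^{-1}\langle\Delta,D\rangle(a+\alpha\xi)$. By Lemma 3, $|\mathbb E\,\alpha\xi|\le4\lambda a\varepsilon^2/p\le Cp^2/n$. Hence $\mathbb ER^2\ge a/2$ for large $n$, and

$$\min_\beta\mathbb EL(\beta)=\mathbb EN-\frac{(\mathbb E[N+\alpha\xi])^2}{\mathbb ER^2}\ge\mathbb EN-Cp^2n^{-11/6}.$$

Subtracting the last two displays finishes the proof. ∎

### I. Proof of Theorem 5

Here $\hat V=p\sum_i\pi_is_is_i^\top$ for a random probability vector $\pi$. Therefore

$$\alpha|\xi|\le\max_i|ps_i^\top Ds_i-\operatorname{tr}(VD)|.$$

Part 3 of Lemma 2 with $k=2\log n$ gives $\mathbb E\xi^2\le C\lambda^2\log^2n$.

Lemma 1 and Theorem 2 do not use (A), so it remains to bound the minimum in Lemma 1. If $p\ge2n$, then $\operatorname{rank}\hat V\le n$ gives $R^2\ge p^2/n-p\ge p^2/(2n)$. The squared minimum is then at most $C(\hat a-a)^2/(a+p^2/n)$, whose mean is at most $C\lambda^2/n$.

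If $p<2n$, Theorem 2 gives $\mathbb E(\hat a-a)^2\le C\lambda^2(a+1)$. Bound $(\sqrt{\hat a}-\alpha)^2$ by $(\hat a-a)^2/a$ when $a\ge1$, and by $|\hat a-a|$ when $a<1$. In both cases its mean is at most $C\lambda^2$. ∎

### J. Proof of Corollary 1

We have $|x_i|^2/\eta_o=(r_i^2/\sigma)(1+v_i^\top Dv_i)$ and $a\le\lambda p=O(p)$. Part 3 of Lemma 2, applied to uniform vectors, gives

$$t':=\max_i|\log(1+v_i^\top Dv_i)|=O_P(n^{-1/2}\log n).$$

Let $t=n^{-1/2}\log n$. By (8) and Chebyshev's inequality, with probability tending to one,

$$\frac1n\sum_i\psi(e^{-t}r_i^2/\sigma)<p<\frac1n\sum_i\psi(e^tr_i^2/\sigma).$$

By continuity and monotonicity, $\tilde\eta$ then exists, and every root satisfies $|\log(\tilde\eta/\eta_o)|\le t+t'$.

Separating the trace from the traceless part gives

$$\min_\beta\|\hat\Sigma_\beta-\Sigma_0\|_F^2=p(\hat\eta-\eta_o)^2+\eta_o^2L(\beta^*),$$
$$\|\tilde\eta\hat V_{\hat\beta}-\Sigma_0\|_F^2=p(\tilde\eta-\eta_o)^2+\eta_o^2L(\beta^*)+R^2(\tilde\eta\hat\beta-\eta_o\beta^*)^2.$$

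Since $R|\beta^*|\le\alpha$, the last term is at most $2\tilde\eta^2\operatorname{Reg}(\hat\beta)+2a(\tilde\eta-\eta_o)^2$. By Theorem 5 and the bound on $\tilde\eta$, both this term and $p(\tilde\eta-\eta_o)^2$ are $O_P(\eta_o^2\log^2n)$. ∎

## References

[1] E. Ollila, D. P. Palomar, and F. Pascal, "Shrinking the eigenvalues of M-estimators of covariance matrix," *IEEE Trans. Signal Process.*, vol. 69, pp. 256–269, 2021.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[4] O. Ledoit and M. Wolf, "A well-conditioned estimator for large-dimensional covariance matrices," *J. Multivariate Anal.*, vol. 88, 2004.

[5] E. Ollila and E. Raninen, "Optimal shrinkage covariance matrix estimation under random sampling from elliptical distributions," *IEEE Trans. Signal Process.*, vol. 67, 2019.

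[6] Y. Chen, A. Wiesel, and A. O. Hero, "Robust shrinkage estimation of high-dimensional covariance matrices," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[7] S. Nikai, Y. Goto, and K. Tsukuda, "Robust M-estimation of scatter matrices via precision structure shrinkage," arXiv:2601.11099.

[8] R. Couillet and M. R. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, vol. 131, 2014.

[9] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912.

[10] D. E. Tyler, "Radial estimates and the test for sphericity," *Biometrika*, vol. 69, 1982.

[11] E. Raninen, E. Ollila, and D. E. Tyler, "On the variability of the sample covariance matrix under complex elliptical distributions," arXiv:2108.08047.

[12] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *J. Multivariate Anal.*, vol. 139, 2015.

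[13] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167.

[14] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751.

[15] J. Elmerraji, J. C. Spall, and M. Díaz, "High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation," arXiv:2610.02633.

[16] T. Zhang and A. Wiesel, "Automatic diagonal loading for Tyler's robust covariance estimator," in *Proc. IEEE Statist. Signal Process. Workshop*, 2016.

[17] E. Raninen, D. E. Tyler, and E. Ollila, "Linear pooling of sample covariance matrices," arXiv:2008.05854.

[18] A. Dürre, R. Fried, and D. Vogel, "The spatial sign covariance matrix and its application for robust correlation estimation," arXiv:1606.02274.

[19] E. Raninen and E. Ollila, "Bias adjusted sign covariance matrix," *IEEE Signal Process. Lett.*, vol. 29, 2022.

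[20] A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv:2307.01181, version of October 2024.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
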